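# A Short Proof of the Mean Field Limit for Learning Rules in Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical mean field theory (DMFT) of Bordelon & Pehlevan (2023) describes feature learning at infinite width under gradient descent (GD), feedback alignment (ρ-FA), direct feedback alignment (DFA), gated linear networks (GLN) and an error-modulated Hebb rule. It was derived from a formal path integral. We give a short proof of this limit in continuous time, for all five rules, at any depth and any richness. We show that independent copies of a DMFT solution nearly solve the equations of the finite network, and then apply Gronwall's inequality. The same construction bounds the error at width $N$ by $O(N^{-1/2})$ for discrete updates and by $O(N^{-1/2+\varepsilon})$ for the flow.

## 1 Introduction

A wide network reuses its random initial weights throughout training, in both the forward and the backward pass. The resulting correlations are the main obstacle to describing what it learns. Bordelon & Pehlevan (2023), hereafter BP, capture them with response functions. Their main result is that, as $N\to\infty$, the kernels become deterministic and the neurons become independent copies of one stochastic process (their Eq. 5).

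In this paper, we prove that result by working backward from the limit. We never condition on the network's trajectory or discretize its dynamics. Neither the rank of a kernel nor the convergence of a response function needs to be controlled.

Our contributions are the following:

1. We prove the DMFT limit on every time interval on which the DMFT equations have a solution (Theorem 1). Appendix A contains the whole proof.
2. We bound the finite width error (Theorem 2). For discrete updates we obtain the order $N^{-1/2}$ that BP predict perturbatively. For the flow, our bound falls short of it by a factor $N^\varepsilon$, with $\varepsilon>0$ arbitrary.
3. We show that the equations, whose solvability BP take for granted, have a solution. It exists for all times under discrete updates, and at least for a positive time under the flow (Proposition 3).

### 1.1 Related Works

The GD equations are due to Bordelon & Pehlevan (2022). For a fixed number of updates, Yang & Hu (2021) proved the limit using the Tensor Programs master theorem (Yang, 2020). Other routes to discrete-time DMFT include the cavity method (Dandi et al., 2026). Celentano et al. (2021) reached continuous time for flows on random data, by proving a discrete-time theorem and then passing to the limit in the discrete DMFT. Chizat et al. (2024) treated the flow of deep linear networks. We know of no earlier proof for the deep nonlinear flow.

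The closest work is that of Altrock & Dereich (2026), who couple a network with independent neurons over finitely many updates. They represent each initial matrix by a Gaussian isometry plus the adjoint of another, as we do in Appendix A.2. Related representations appear in Yang & Littwin (2023) and in Chaintron et al. (2026), who also recover response terms by integration by parts.

Our coupling in Appendix A.4 is the non-symmetric form of that of Reeves (2025), which rests on the conditioning argument of Bolthausen (2014). Truncation inside a Gronwall estimate is used by Nguyen & Pham (2023). Adding noise to regularize a Gram matrix is used by Berthier et al. (2020). The step we add is Lemma A.3, which lets the coupling act directly on a continuous-time solution.

## 2 Fields and Kernels for a Learning Rule

Fix $L$ hidden layers, $P$ inputs with Gram matrix $K^x$, and a richness $\gamma>0$. The loss $\mathcal L$ is smooth, and $\Delta=-\nabla\mathcal L(f)$. The activation $\phi$ is smooth, with each derivative of positive order bounded. Examples are tanh, softplus and the identity. Theorem 1 uses only two derivatives of $\phi$ and of $\mathcal L$.

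On $\mathbb R^N$ put $\langle v,w\rangle=v\cdot w/N$, with norm $\|\cdot\|$. The initial hidden matrices $W^\ell$ and the feedback matrices $\tilde W^\ell$ have independent $\mathcal N(0,1/N)$ entries. Training moves the $\ell$-th hidden matrix with velocity $\frac\gamma N\sum_\nu\Delta_\nu\tilde g^{\ell+1}_\nu\phi(h^\ell_\nu)^\top$. Integrating the updates gives

$$
\begin{aligned}
h^\ell_\mu(t)&=W^{\ell-1}\phi(h^{\ell-1}_\mu(t))+\gamma\int_0^t\sum_\nu\Delta_\nu(s)\,\Phi^{\ell-1}_{\mu\nu}(t,s)\,\tilde g^\ell_\nu(s)\,ds,\\
z^\ell_\mu(t)&=W^{\ell\top}g^{\ell+1}_\mu(t)+\gamma\int_0^t\sum_\nu\Delta_\nu(s)\,\tilde G^{\ell+1}_{\mu\nu}(t,s)\,\phi(h^\ell_\nu(s))\,ds .
\end{aligned}\tag{1}
$$

Here $g=\dot\phi(h)z$ and

$$\Phi^\ell_{\mu\nu}(t,s)=\langle\phi(h^\ell_\mu(t)),\phi(h^\ell_\nu(s))\rangle,\qquad \tilde G^\ell_{\mu\nu}(t,s)=\langle g^\ell_\mu(t),\tilde g^\ell_\nu(s)\rangle,$$

with $\Phi^0=K^x$ and $\tilde G^{L+1}=1$. The output is $f_\mu=\gamma^{-1}\langle z^L,\phi(h^L_\mu)\rangle$. The chain rule gives $\dot f=K\Delta$, where $K_{\mu\nu}=\sum_{\ell=0}^L\tilde G^{\ell+1}_{\mu\nu}\Phi^\ell_{\mu\nu}$ is the effective neural tangent kernel.

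The learning rule determines the pseudo-gradient:

| Rule | GD, GLN | ρ-FA | DFA | Hebb |
|---|---|---|---|---|
| $\tilde g^\ell_\mu$ | $g^\ell_\mu$ | $\dot\phi(h^\ell_\mu)\big(\rho\zeta^\ell_\mu+\sqrt{1-\rho^2}\,\tilde\zeta^\ell_\mu\big)$ | $\dot\phi(h^\ell_\mu)\tilde z^\ell$ | $\Delta_\mu\phi(h^\ell_\mu)$ |

For ρ-FA, $\zeta^\ell_\mu=W^{\ell\top}\tilde g^{\ell+1}_\mu$ and $\tilde\zeta^\ell_\mu=\tilde W^{\ell\top}\tilde g^{\ell+1}_\mu$. For GLN, $\phi(h)$ and $\dot\phi(h)$ stand for $\dot\phi(m)h$ and $\dot\phi(m)$, and the gate $\dot\phi$ may be any bounded measurable function.

At the boundary, static Gaussian vectors replace the matrix products. These are $h^1_\mu(0)$ for $h^1_\mu$, the initial readout for $z^L$ and $\zeta^L$, and an independent copy of that readout for $\tilde\zeta^L$. We write $\iota$ for these vectors together with $\tilde z^\ell$ and the gating variables $m^\ell_\mu$. The coordinates of $\iota$ are i.i.d. across neurons and independent of the matrices.

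**A common form.** List the *fields* $p=(p_a)$ in the order in which they are computed. The forward fields $h^1,\dots,h^L$ come first, followed by the backward fields $z,\zeta,\tilde\zeta,\tilde z$ from layer $L$ down to layer 1. The *features* $y=\psi(p)$ are $1$, $\phi(h)$, $g$, $\tilde g$ and $z^L$. For Hebb we omit $\tilde g$ and absorb its factor $\Delta$ into the coefficients below. All five rules then read

$$p_a(t)=\chi_a(t)+\int_0^t\sum_{b,c}\kappa_{abc}(f(s))\,\langle x_a(t),y_b(s)\rangle\,y_c(s)\,ds,\qquad\chi_a(t)=W_ax_a(t).\tag{2}$$

Here $\kappa$ is smooth, $W_a$ is an initial matrix or a transpose, and $x_a$ is a feature built from fields that precede $a$. For boundary fields, $\chi_a=\iota_a$ and $x_a=1$.

The features satisfy $|y|\le C(1+|p|)$, and forward features are Lipschitz in $h$. A backward feature, built from $h$ and backward fields $z$, satisfies

$$|y_c-y_c'|\le C|z-z'|+C|z'|\min(|h-h'|,1).\tag{3}$$

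All the kernels above, and $f$, are read off from $Q_{bc}(t,s)=\langle y_b(t),y_c(s)\rangle$.

## 3 Dynamical Mean Field Limit for Five Learning Rules

In the DMFT, the fields are scalar random processes and $\langle v,w\rangle=\mathbb E[vw]$. Equation (2) is kept, and each matrix product is replaced by

$$\chi_a(t)=u_a(t)+\sum_{b:\,W_b=W_a^\top}\int_{[0,t]}R_{ab}(t,ds)\,x_b(s).\tag{4}$$

The sources $u_a$ are centered, jointly Gaussian and independent of $\iota$. They satisfy

$$\mathbb E[u_a(t)u_b(s)]=\mathbf 1_{\{W_a=W_b\}}\,\mathbb E[x_a(t)x_b(s)],\qquad R_{ab}(t,ds)=\mathbb E\,\frac{\delta x_a(t)}{\delta u_b(s)}\,ds .\tag{5}$$

These are BP's equations. The sources are their $u,r,v,\tilde\zeta$, and the blocks of $R$ are their $\gamma A,\gamma B,\gamma C,\gamma D$. The derivative in (5) is taken with all deterministic kernels frozen.

By a *solution on $[0,T]$* we mean one whose sources have continuous paths and whose responses have the form

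$$R_{ab}(t,ds)=R^0_{ab}(t)\,\delta_t(ds)+R^1_{ab}(t,s)\,ds,$$

with $R^0,R^1$ continuous. The atom is present only for backward fields $a$. It records the instantaneous dependence of $g$ on $h$.

### 3.1 Convergence at Infinite Width

A superscript $N$ marks the network. For a DMFT variable $v$, we write $\bar v\in\mathbb R^N$ for its values on $N$ independent copies of the probability space.

**Theorem 1.** *Suppose the DMFT has a solution on $[0,T]$. With probability tending to one, training is defined on all of $[0,T]$. The network can be coupled with the copies so that, in probability,*

$$\sup_{t\le T}\|p^N(t)-\bar p(t)\|\to0,\qquad\sup_{t,s\le T}|Q^N(t,s)-Q(t,s)|\to0 .$$

Thus the empirical law of the neurons, the kernels and the predictions all converge, and the solution is unique in law.

Passing to the limit in $f^N(t)-f^N(0)=\int_0^tK^N\Delta^N ds$ gives $\dot f=K\Delta$ with $f(0)=0$. This is how BP close their system. Conversely, a solution closed in that way satisfies our formula for $f$: run the same proof with $\Delta(t)$ prescribed.

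### 3.2 Finite Width Error and Solvability

*Discrete updates* with step $\eta$ are obtained by restricting time to multiples of $\eta$ and reading $\int_0^t ds$ as $\eta\sum_{s<t}$.

**Theorem 2.** *In the setting of Theorem 1, fix $t$ and $s$. Under a suitable coupling, $\|p^N(t)-\bar p(t)\|$ and $|Q^N(t,s)-Q(t,s)|$ are*

* *$O_{\mathbb P}(N^{-1/2})$ for discrete updates;*
* *$O_{\mathbb P}(N^{-1/2+\varepsilon})$ for the flow, for every $\varepsilon>0$.*

**Proposition 3.** *For discrete updates, the DMFT has a solution for every $T$. For the flow, it has a solution for some $T>0$, and every solution has features that are $C^\infty$ in mean square.*

## 4 Discussion

The learning rule enters the proof only through the triangular form (2) and the inequality (3). Any other rule with these properties is covered as well.

Three questions remain open here. We do not remove the factor $N^\varepsilon$ for the flow. We do not decide whether its DMFT solution extends to all times. Finally, we cover the step function as a GLN gate, but not ReLU as a trained activation, for which the vector field is discontinuous and (5) must be read in the sense of distributions.

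# Appendix

## A Derivation of the Limit

We write $\|\cdot\|_q$ for the $L^q$ norm of a DMFT variable. Constants may depend on the solution but not on $N$. We use two standard Gaussian facts. First, the supremum of a continuous Gaussian process on $[0,T]$ has a Gaussian tail (Fernique). Second, all the initial matrices have operator norm at most 3 with probability tending to one. Deterministic estimates below are made on this event.

### A.1 Single Site Estimates

Freeze the kernels, and put $u_a=\iota_a$ for boundary fields. Equations (2) and (4) become the Volterra equation

$$p(t)=u(t)+R^0(t)y(t)+\int_0^tJ(t,s)y(s)\,ds,\qquad y=\psi(p).\tag{6}$$

Here $J$ is bounded, and $R^0$ only feeds forward features into backward fields.

**Lemma A.1.** *Put $S(t)=1+|u(t)|+\int_0^T|u|$. Then $|p(t)|\le CS(t)$. If $u'$ is another source, jointly Gaussian with $u$ and with the same $\iota$, and $d_a(t)=\|u_a(t)-u'_a(t)\|_2$, then*

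$$\|x_a(t)-x'_a(t)\|_2\le(\mathcal Kd)_a(t):=C\sum_{b<a}d_b(t)+C\int_0^t\sum_bd_b(s)\,ds.\tag{7}$$

*Proof.* Bounding the forward fields and then the backward fields gives $|p(t)|\le C(1+|u(t)|+\int_0^t|p|)$. Gronwall's inequality yields the first claim.

Let $I(t)=\int_0^t|y-y'|$. In the same order, (6) and (3) give

$$|x_a-x_a'|\le CS\Big(\sum_{b<a}|u_b-u_b'|+I\Big),\qquad\dot I\le CS\,(|u-u'|+I).$$

Hence $I(t)\le Ce^{C\int_0^TS}\int_0^tS|u-u'|$. The variables $S(t)$ and $e^{C\int S}$ have all moments, and Gaussian moments are comparable. So Hölder's inequality gives (7). ∎

The same pathwise bounds show that (6) has a unique solution for every integrable source. They also dominate its directional derivatives.

### A.2 Response Terms as an Adjoint

Enlarge the probability space $\Omega$ by countably many independent Gaussians, and let $H=L^2(\Omega)$. Let $W$ range over the initial matrices and their transposes, regarded as labels.

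By (5), the map $x_a(t)\mapsto u_a(t)$, over all $t$ and all $a$ with $W_a=W$, preserves inner products. Extend it to an isometry $U_W:H\to H$ by sending a basis of the orthogonal complement to unused Gaussians. The ranges of the $U_W$ are Gaussian, mutually independent, and independent of $\iota$. Define

$$\mathcal W=U_W+U_{W^\top}^*,\qquad\|\mathcal W\|_{\rm op}\le2 .$$

**Lemma A.2.** *For every non-boundary field, $\chi_a(t)=\mathcal W_ax_a(t)$.*

*Proof.* Take a unit vector $e\in H$ and put $\xi=U_{W_a^\top}e$. Write $u=u^\perp+\xi v$, where $v(s)=\mathbb E[u(s)\xi]$ and $u^\perp$ is independent of $\xi$. Then $v_b(s)=\mathbb E[x_b(s)e]$ if $W_b=W_a^\top$, and $v_b=0$ otherwise. Gaussian integration by parts in the single variable $\xi$ gives

$$\mathbb E[x_a(t)\xi]=\sum_{b:\,W_b=W_a^\top}\int R_{ab}(t,ds)\,\mathbb E[x_b(s)e].$$

So the response term in (4) is $U^*_{W_a^\top}x_a(t)$. ∎

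### A.3 Finitely Many Directions Suffice

An *exploration* is a finite list $(W_k,e_k)_{k\le n}$ of labels and elements of $H$. Writing $\xi_k=U_{W_k}e_k$, we require that

* the $e_k$ with a common label $W$ are orthonormal, with span denoted $H_W$;
* each $e_k$ is a function of $\iota,\xi_1,\dots,\xi_{k-1}$.

The $\xi_k$ are then independent standard Gaussians. By Gram–Schmidt, any square-integrable function of $\iota,\xi_1,\dots,\xi_n$ can be *appended* to any $H_W$.

Write $j\prec k$ if $j<k$ and $W_j=W_k^\top$. If $e$ is orthogonal to all $e_j$ with $j\prec k$, then $U_{W_k^\top}e$ is independent of $e_k$. Therefore

$$\mathcal W_ke_k=\xi_k+\sum_{j\prec k}\mathbb E[\xi_je_k]\,e_j.\tag{8}$$

**Lemma A.3.** *For every $\sigma>0$ there is an exploration with $\operatorname{dist}(x_a(t),H_{W_a})\le\sigma$ for all non-boundary $a$ and all $t\le T$.*

*Proof.* Given an exploration, let $d_a(t)$ be this distance, let $P_a$ be the projection onto $H_{W_a}$, and let $\mathcal F$ be generated by $\iota,\xi_1,\dots,\xi_n$. The source $u_a'(t)=U_{W_a}P_ax_a(t)$ is $\mathcal F$-measurable and lies at distance $d_a(t)$ from $u_a(t)$. The resulting features $x_a'$ are $\mathcal F$-measurable too, so (7) gives

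$$\|x_a(t)-\mathbb E[x_a(t)\mid\mathcal F]\|_2\le(\mathcal Kd)_a(t).$$

Choose a time grid $(t_j)$ from which each $x_a$ can be linearly interpolated with $L^2$ error at most $\omega$. Append all the variables $\mathbb E[x_a(t_j)\mid\mathcal F]$. Conditional expectation is a linear contraction, so the new distances are at most $\mathcal Kd+\omega$.

Give $d$ the norm $|d|_*=\sup_{a,t}\lambda^{-a}e^{-\lambda't}d_a(t)$. Taking $\lambda$ large and then $\lambda'$ large makes $|\mathcal Kd|_*\le|d|_*/4$. Hence

$$|d^{\rm new}|_*\le\tfrac14|d|_*+\omega.\tag{9}$$

Start from the empty list and repeat, with $\omega$ small. ∎

### A.4 Coupling the Matrices to the Copies

Fix an exploration and let $N\ge n$. Let $q_k$ be the Gram–Schmidt orthonormalization of the $\bar e_k$ within each label. If a residual vanishes, choose a new unit direction by any fixed rule.

**Lemma A.4.** *The initial matrices can be coupled with $N$ independent copies of $\Omega$ so that they are independent of $\bar\iota$ and*

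$$W_kq_k=\bar\xi_k+\sum_{j\prec k}\big(\langle\bar\xi_j,q_k\rangle-\langle q_j,\bar\xi_k\rangle\big)\,q_j.\tag{10}$$

*Proof.* Draw the matrices and $\bar\iota$ independently. Given $\bar\xi_1,\dots,\bar\xi_{k-1}$, the vectors $\bar e_k$ and $q_k$ are determined. Let $\Pi_k$ project onto the span of the $q_j$ with $j\prec k$. With a fresh $\theta_k\sim\mathcal N(0,I_N)$, set

$$\bar\xi_k=(I-\Pi_k)W_kq_k+\Pi_k\theta_k .$$

Condition on $\bar\iota$ and on $W_jq_j,\theta_j$ for $j<k$. In each matrix, the block orthogonal to the directions already used on the left and on the right is still a fresh Gaussian block. This holds by induction: in a basis determined by the past, each step reveals one more row or column of one such block.

Hence $(I-\Pi_k)W_kq_k$ is conditionally $\mathcal N(0,I-\Pi_k)$, and $\bar\xi_k$ is standard Gaussian and independent of the past. The coordinates of $(\bar\iota,\bar\xi_1,\dots,\bar\xi_n)$ are therefore independent copies of $(\iota,\xi_1,\dots,\xi_n)$. Complete each to a copy of $\Omega$ by sampling from the conditional law.

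For $j\prec k$, the vector $W_jq_j-\bar\xi_j$ lies in the range of $\Pi_j$, which is orthogonal to $q_k$. So

$$\langle q_j,W_kq_k\rangle=\langle W_jq_j,q_k\rangle=\langle\bar\xi_j,q_k\rangle.$$

Since $W_kq_k-\bar\xi_k$ lies in the range of $\Pi_k$, this proves (10). ∎

Let $\delta$ be the Frobenius distance between the Gram matrix of $(\bar e_k,\bar\xi_k)_{k\le n}$ and its mean. Suppose $\delta\le1/4$. The projection of $\bar e_k$ on its predecessors with the same label has norm at most $2\delta$, so $\|q_k-\bar e_k\|\le C\delta$. Also $\mathbb E[e_j\xi_k]=0$ for $j<k$. Comparing (10) with (8) term by term gives

$$\|W\bar x-\overline{\mathcal Wx}\|\le Cn^2\delta\,\|x\|_2\qquad(x\in H_W).\tag{11}$$

For a general $x\in H$, split off its projection on $H_W$. The remainder $x^\perp$ contributes at most $3\|\overline{x^\perp}\|+\|\overline{\mathcal Wx^\perp}\|$, whose root mean square is at most $5\operatorname{dist}(x,H_W)$.

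For a fixed exploration, $\delta\to0$ by the law of large numbers. Lemmas A.2 and A.3 thus make $\|W_a\bar x_a(t)-\bar\chi_a(t)\|$ arbitrarily small in probability on any finite time grid.

The paths of $x_a$ and $\chi_a$ are continuous, with square-integrable suprema. Their oscillations between grid points therefore tend to zero in $L^2$ with the mesh. Choose the grid first, then $\sigma$, then $N$. A diagonal sequence of couplings gives

$$\sup_{t\le T}\|W_a\bar x_a(t)-\bar\chi_a(t)\|\to0\quad\text{in probability}.\tag{12}$$

### A.5 Stability and Proof of Theorem 1

Let $\bar Q$ be the empirical kernel of $\bar y$. By the law of large numbers for continuous processes, $\bar Q\to Q$ uniformly. Put $B=2+\sup_t\|y(t)\|_2$, so that $\sup_t\|\bar y(t)\|\le B-1$ with probability tending to one.

On that event, $\bar p$ solves the width-$N$ equations (2) up to a defect of norm at most

$$\mathrm{err}(t)=\max_a\|W_a\bar x_a(t)-\bar\chi_a(t)\|+C\int_0^t\big(|\bar Q-Q|(t,s)+|\bar Q-Q|(s,s)\big)\,ds .$$

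By (12), $\sup_t\mathrm{err}(t)\to0$ in probability.

For $M\ge1$ put $\tau(t)=\big\|\,|\bar p(t)|\,\mathbf 1_{\{|\bar p(t)|>M\}}\big\|$ and $I(t)=\int_0^t\|y^N-\bar y\|$. As long as $\|y^N\|\le B$, subtracting the two copies of (2) gives

$$\|p_a^N-\bar p_a\|\le C\|x_a^N-\bar x_a\|+CI+\mathrm{err}.$$

Going up the forward pass yields $\|h^N-\bar h\|\le C(I+\mathrm{err})$. In the backward pass, the last term of (3) has norm at most $CM\|h^N-\bar h\|+C\tau$. The factor $M$ multiplies only forward errors, so it does not compound across layers. Thus

$$\|p^N-\bar p\|+\|y^N-\bar y\|\le CM(I+\mathrm{err})+C\tau ,$$

with $C$ independent of $M$. Gronwall's inequality gives

$$\|p^N(t)-\bar p(t)\|+\|y^N(t)-\bar y(t)\|\le e^{CM}\Big(\mathrm{err}(t)+\tau(t)+\int_0^t(\mathrm{err}+\tau)\Big).\tag{13}$$

Lemma A.1 and Fernique's theorem give $\mathbb E\sup_t\tau(t)^2\le Ce^{-cM^2}$. Taking $M$ large and then $N$ large makes the right side of (13) uniformly small, with probability as close to one as we like.

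At $t=0$ the estimate needs no bound on $y^N$, since there is no memory term. By continuity, $\|y^N\|$ then never reaches $B$. The weights stay bounded, so training is defined on $[0,T]$. Finally,

$$|Q^N-Q|\le C\sup_t\|y^N-\bar y\|+|\bar Q-Q|.$$

This proves Theorem 1. ∎

## B Finite Size Errors

### B.1 Discrete Updates

Lemmas A.2 and A.4 hold unchanged. Each $x_a(t)$ is now a function of $\iota$ and of earlier sources. Appending these features in the order of computation gives $x_a(t)\in H_{W_a}$ exactly.

Call a variable *explored* if it has all moments and is a function of $\iota$ and the $\xi_k$ listed so far. Once an explored $v$ is appended, $\mathcal Wv$ is explored by (8). For a fixed list of explored variables, $\delta=O_{\mathbb P}(N^{-1/2})$. By (10), $W\bar v-\overline{\mathcal Wv}$ is then a combination of the $\bar e_k$ and $\bar\xi_k$ listed up to that point, with coefficients $O_{\mathbb P}(N^{-1/2})$.

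We claim that every field and feature has the form

$$F^N=\bar F+N^{-1/2}\sum_r\alpha_r\bar v_r+E .$$

Here the sum is finite, the $v_r$ are explored and do not depend on $N$, the scalars $\alpha_r$ are $O_{\mathbb P}(1)$, and $\|E\|=O_{\mathbb P}(N^{-1+o(1)})$. We check that each of the finitely many operations preserves this form, extending the exploration as we go.

* **Matrix products.** Append the $v_r$, apply the preceding observation to $F$ and to each $v_r$, and use $\|WE\|\le3\|E\|$.
* **Memory terms.** Their scalar coefficients are within $O_{\mathbb P}(N^{-1/2})$ of their limits.
* **Nonlinearities.** The maximum of $N$ copies of an explored variable is $O_{\mathbb P}(N^{o(1)})$. By (3), dropping $E$ therefore costs $O_{\mathbb P}(N^{-1+o(1)})$. Taylor expansion of the rest produces explored variables $\nabla\psi(p)\,v_r$ and a remainder $O_{\mathbb P}(N^{-1})$.

The final list is finite and does not depend on $N$. Coupling along it proves the first case of Theorem 2. ∎

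### B.2 The Flow

Fix $\varepsilon\in(0,1/4)$ and put $\sigma_m=2^{-m}$. By Proposition 3, piecewise polynomial interpolation recovers each $x_a$ within $\sigma_m$ from $O(\sigma_m^{-\varepsilon})$ times. The interpolation coefficients have bounded absolute sum.

Include in $\iota$ a supply of independent standard Gaussians that the network does not use. In round $m$ of Lemma A.3, append the variables

$$X=\mathbb E[x_a(t_j)\mid\mathcal F]+\sigma_m\beta,$$

using a new such Gaussian $\beta$ for each one. Then (9) holds with $\omega=C\sigma_m$. After round $m$ the distances are $O(\sigma_m)$, and the list has length $n_m=O(\sigma_m^{-\varepsilon})$.

The conditional expectations are independent of all the $\beta$'s. So the second moment matrix of the $X$'s is at least $\sigma_m^2I$, which gives

$$Z:=\sum_{k\le n_m}e_k^2\le\sigma_m^{-2}\sum X^2 .$$

Thus $\|Z\|_q\le C_qn_m\sigma_m^{-2}$ for every $q$, while $\mathbb EZ=n_m$. Hölder's inequality between $L^1$ and $L^q$, with $q$ large, gives $\mathbb EZ^2\le Cn_m^2\sigma_m^{-2-2\varepsilon}$. The Gram error $\delta_m$ of the first $m$ rounds therefore satisfies

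$$\mathbb E\delta_m^2\le N^{-1}\,\mathbb E\Big(Z+\sum_{k\le n_m}\xi_k^2\Big)^2\le CN^{-1}\sigma_m^{-2-4\varepsilon}.$$

Stop at the round $m_*$ with $\sigma_{m_*}\asymp N^{-1/2+2\varepsilon}$, so that $\delta_{m_*}\to0$ in probability. Write $x_a(t)$ as the sum of the increments of its projections over successive rounds, plus a remainder. The $m$-th increment has norm $O(\sigma_m)$, and (11) applies to it with $n_m$ and $\delta_m$. Hence

$$\|W_a\bar x_a(t)-\bar\chi_a(t)\|\le C\sum_{m\le m_*}n_m^2\delta_m\sigma_m+O_{\mathbb P}(\sigma_{m_*})=O_{\mathbb P}(N^{-1/2+2\varepsilon}).$$

The same bound holds for the time integral, because our moment bounds are uniform in $t$. Also $\mathbb E|\bar Q-Q|^2\le C/N$ at each pair of times.

By Theorem 1, $\sup_t\|y^N\|\le B$ with probability tending to one, under any coupling. We may therefore use (13) with $M=(\log N)^{2/3}$, for which $e^{CM}=N^{o(1)}$ and $\sup_t\tau=O_{\mathbb P}(N^{-1})$. Since $\varepsilon$ was arbitrary, Theorem 2 follows. ∎

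## C Solving the DMFT Equations

For discrete updates, (2), (4) and (5) form an explicit recursion in the order of computation, so a solution exists for every $T$.

For the flow, differentiating (6) gives $\delta y(t)=Y^0(t)\delta u(t)+\int_0^tY^1(t,s)\delta u(s)\,ds$, where

$$Y^0=\psi'(p)\big(I+R^0\psi'(p)\big),\qquad Y^1(t,s)=Y^0(t)\Big[J(t,s)Y^0(s)+\int_s^tJ(t,s')Y^1(s',s)\,ds'\Big].\tag{14}$$

The responses $R^0$ and $R^1$ are entries of $\mathbb EY^0$ and $\mathbb EY^1$. As in Lemma A.1, $|Y^0(t)|\le CS(t)$ and $|Y^1(t,s)|\le CS(t)S(s)e^{C\int S}$.

### C.1 Existence for a Positive Time

Take a space generated by $\iota$ and countably many further Gaussians. Fix isometries $U_W$ on it with independent Gaussian ranges, independent of $\iota$.

Let $\Theta$ be a trial value of $(y,\mathbb EY^0,\mathbb EY^1)$, continuous in time. We use supremum norms, with $y$ valued in $L^2$. From $\Theta$ form $u_a=U_{W_a}x_a$, $R^0$ and $J$. Solve (6) and (14), and call the new triple $F(\Theta)$.

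Order the components of $\Theta$ as follows. First come the pairs $(y_c,\mathbb EY^0_c)$, with the features in the order of computation. Then come the rows $\mathbb EY^1_c$, in the same order. Given the time integrals in (6) and (14), each component of $F(\Theta)$ is an explicit function of *earlier* components of $\Theta$.

Let $\Theta,\Theta'$ lie in a bounded set, and let $T\le1$. The Gronwall and Hölder estimates of Lemma A.1 show that these integrals have $L^q$ norm at most $C_qT$, and that they change by at most $C_qT\|\Theta-\Theta'\|$. Hence

$$\|F_j(\Theta)-F_j(\Theta')\|\le C\sum_{i<j}\|\Theta_i-\Theta_i'\|+CT\|\Theta-\Theta'\|.$$

Choose bounds for the components one after another, each large enough to bound $F_j$ whenever the earlier bounds hold and the integrals have $L^4$ norm at most 1. For small $T$, the map $F$ preserves these bounds. With $\lambda$ large and $T$ smaller still, it is a contraction for the norm $\sum_j\lambda^{-j}\|\Theta_j\|$.

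The fixed point solves (2), (4) and (5). Continuity of its source paths follows from the next subsection and Kolmogorov's criterion.

### C.2 Smoothness in Time

Continuity and derivatives are understood in every $L^q$. For processes on $0\le s\le t\le T$, let $\mathcal C^0$ be the continuous ones. Say that $F\in\mathcal C^{r+1}$ if $F\in\mathcal C^0$, $\partial_tF\in\mathcal C^r$, and $t\mapsto F(t,t)$ is $C^{r+1}$. These classes are closed under products and expectations. By Leibniz's rule and induction on $r$,

$$F,\ \partial_tF,\ G\in\mathcal C^r\quad\Longrightarrow\quad\int_s^tF(t,s')G(s',s)\,ds'\in\mathcal C^{r+1}.\tag{15}$$

Suppose that $y$ and $Y^0$ are $C^r$ and that $Y^1\in\mathcal C^r$. This holds for $r=0$. We go through the features in order, showing that $y_c$ and $Y^0_c$ are $C^{r+1}$ and that $\partial_tY^1_c\in\mathcal C^r$.

Let $a$ be a field that enters $y_c$. The feature $x_a$ has already been treated. Hence $u_a=U_{W_a}x_a$ and the row $R^0_a$ are $C^{r+1}$, and $\partial_tJ_a\in\mathcal C^r$. Equations (6), (14) and (15) then give the three assertions for $c$.

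Now pass through the features a second time. The identity $Y^1_c(t,t)=Y^0_c(t)J(t,t)Y^0(t)$ involves only earlier rows of $\mathbb EY^1$, so each diagonal is $C^{r+1}$. Thus $Y^1\in\mathcal C^{r+1}$, which completes the induction and proves Proposition 3. ∎
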